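# Worst-case optimal instantiation of SMT problems with simple integer guards

Claude

*Autonomous unpublished manuscript*

**Abstract.** Integer variables can be eliminated from a set of clauses by instantiation when they are compared only to ground terms or, non-strictly, to one another, and otherwise occur only as arguments of uninterpreted symbols. We determine exactly how many instances this requires. To each clause we associate a number that depends only on the arithmetic constraints of the problem and on the argument positions of its variables. This many instances suffice for every background theory, provided they may use auxiliary constants defined by a ground arithmetic formula. Conversely, some problem with the same constraints and positions cannot be refuted with fewer instances of any clause. If the symbols have boundedly many indices, the optimal instances are computed in time polynomial in the input size and linear in their number, with calls to a ground arithmetic solver when the bounds are symbolic. The gain over earlier schemes can be exponential.

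## 1 Introduction

Verification conditions often describe arrays or tables by formulas that hold on whole ranges of indices. A standard way to pass such a formula to an SMT solver is to replace it by finitely many ground instances. The instances must be numerous enough to preserve unsatisfiability, and few enough for the solver to cope with them.

For arrays, Bradley, Manna and Sipma [2] showed that the index terms of the problem are sufficient. Echenim and Peltier [6] obtained a smaller set, for combinations of linear arithmetic with an arbitrary clausal theory. Their main theorem concerns problems whose derived constraints are *preconstrained*: in essence, they only compare variables to variables or to ground terms. The integer variables can then be instantiated with the set $B$ of ground upper bounds and one large constant. A clause with $k$ variables yields $(|B|+1)^k$ instances.

The method was extended to nested theories in [7], and finer sets of terms have been proposed. Ge and de Moura [9] and El Ghazi et al. [8] compute one set for each argument position. Horbach, Voigt and Weidenbach [11] propagate bounds along a dependency relation, and choose between lower and upper bounds for each variable. For Horn clauses with numerical bounds, Bromberger et al. [3] also discard values that cannot be derived. To our knowledge, none of these schemes comes with a proof that its instances are necessary.

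In this paper we construct a scheme that does. It applies to *simple* clauses, which include the preconstrained clauses of [6]. The scheme reads only the *skeleton* of a problem, which consists of its arithmetic constraints and of the positions at which the integer variables occur. We associate a number $\mu(C)$ to each clause $C$ of a skeleton and prove a minimax result (Theorem 17). There is one instantiation, with $\mu(C)$ instances of each $C$, that is complete for all problems with this skeleton. There is also one such problem for which every complete instantiation has at least $\mu(C)$ instances of each $C$. The lower bound applies even to methods that inspect the whole problem or generate instances lazily. For a skeleton of size $n$ whose symbols have at most $r$ indices, the optimal instantiation is computed in time $n^{O(r)}(1+\sum_C\mu(C))$. Symbolic bounds require auxiliary constants and an oracle for ground linear arithmetic.

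The proofs start from the projection argument of [2, 6]. They then use cores of relational structures [4, 10], as in the minimization of conjunctive queries, and two classical properties of relations closed under minimum and maximum [1, 12]. Constructing homomorphisms by repeated calls to a consistency algorithm is also standard (see, e.g., [5]). Our contribution is to show that cores give the exact cost of instantiation, and to compute them although the relations are exponentially large and depend on unknown parameters.

Section 2 introduces simple clauses and instantiations. Section 3 defines the core of a skeleton, and Section 4 computes it. Section 5 characterizes the instantiations that are complete for a skeleton and proves the lower bound. The scheme is assembled in Section 6 and compared with earlier ones in Section 7.

## 2 Preliminaries

We work in many-sorted first-order logic with equality $\simeq$, and view predicates as Boolean-valued functions. The sort $\mathbb Z$, the numerals and the symbols $+,-,\le$ have their standard meaning. Three kinds of uninterpreted symbols play a special role.

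- *Parameters* are constants of sort $\mathbb Z$. A *valuation* assigns integers to them. A *parameter term* is a linear term built from numerals and parameters.
- *Auxiliary constants* are constants of sort $\mathbb Z$ that never occur in the input.
- An *indexed symbol* $f$ has $r_f\ge1$ distinguished integer arguments, called *indices*. We write $f[\bar a]$ for $f$ with its indices set to $\bar a$. Its other arguments and its range may be of any sorts, including $\mathbb Z$.

**Definition 1.** Let $X$ be a finite set of integer variables. A *guard* over $X$ is a conjunction of atoms of the following forms:

- $s\le t$, where each of $s,t$ is a variable of $X$ or a parameter term;
- $x\not\simeq t$, where $x\in X$ and $t$ is a parameter term.

A *simple clause* $C$ is an expression $\Lambda\,\|\,F$, where $\Lambda$ is a guard over a set $X_C$ and the *body* $F$ is a formula with free variables in $X_C$. Every index in $F$ must be a variable of $X_C$, and these variables must occur in $F$ only as indices. The clause stands for $\forall X_C.\,\Lambda\Rightarrow F$. We denote by $\mathrm{occ}(C)$ the list of the expressions $f[\bar x]$ occurring in $F$.

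An equation in a guard abbreviates two inequalities, and a ground index $t$ is expressed by a variable $x$ with $x\simeq t$. The body may contain quantifiers of its own. A preconstrained clause of [6] becomes simple when its abstraction variables are replaced, in the other atoms of its constraint, by their ground definitions. Ground terms containing uninterpreted integer functions are named by parameters.

**Definition 2.** A *problem* is a triple $(\varphi,S,\mathcal T)$, where:

- the *context* $\varphi$ is a quantifier-free linear formula over the parameters;
- $S$ is a finite family of simple clauses;
- the *theory* $\mathcal T$ is a class of interpretations that is closed under reinterpreting the indexed symbols and the auxiliary constants.

It is *satisfiable* if $\varphi\wedge S$ has a model in $\mathcal T$. Its *skeleton* consists of $\varphi$ and, for each $C\in S$, of $X_C$, the guard of $C$ and $\mathrm{occ}(C)$.

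For instance, $\mathcal T$ may be given by any axioms that do not mention the indexed symbols; axioms that mention them must be placed in $S$. Problems with the same skeleton may differ in their bodies, their theories, and the ranges and non-index arguments of their indexed symbols. We give their corresponding clauses the same names.

**Definition 3.** An *instantiation* $\Theta$ of a skeleton consists of:

- a quantifier-free linear formula $D$ over parameters and auxiliary constants, such that every valuation satisfying $\varphi$ extends to a solution of $D$;
- for each clause $C$, a finite set $\Theta_C$ of substitutions mapping $X_C$ to linear terms over parameters and auxiliary constants.

Let $S\Theta$ be the set of formulas $(\Lambda\Rightarrow F)\theta$, for $C=\Lambda\,\|\,F$ in $S$ and $\theta\in\Theta_C$. The instantiation is *complete* for a problem if $\varphi\wedge S$ and $\varphi\wedge D\wedge S\Theta$ are equisatisfiable in $\mathcal T$. It is *universal* if it is complete for all problems with the given skeleton.

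A model of $\varphi\wedge S$ always yields one of $\varphi\wedge D\wedge S\Theta$, so only the converse needs a proof. In [6], the formula $D$ states that one auxiliary constant exceeds all the bounds.

**Example 4.** Consider the clauses
$$
\begin{array}{ll}
C_1:\ 1\le x\le5\ \|\ f[x]\simeq0,\qquad & C_2:\ 3\le x\le8\ \|\ f[x]\le1,\\
C_3:\ 7\le x\le9\ \|\ f[x]\simeq2, & C_4:\ x\le y\ \|\ f[x]\le f[y].
\end{array}
$$
Instantiating with $5$, $8$, $9$ and a large constant gives $16$ instances of $C_4$.

From now on we fix a skeleton with at least one indexed symbol. We denote its size by $n$, and the largest $r_f$ by $r$.

## 3 The core of a skeleton

Let $P$ be the set of terms $t-1$, $t$ and $t+1$, where $t$ is $0$ or a parameter term that is one side of an atom in a guard. In this section and the next one we also fix a valuation $\nu$, and write $P_\nu$ for the set of values of the terms in $P$. All the objects defined below depend on $\nu$.

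**Definition 5.** A *cell* is an expression $f[\bar a]$, where $f$ is an indexed symbol of the skeleton and $\bar a\in\mathbb Z^{r_f}$. We denote by $A$ the set of cells with all indices in $P_\nu$. A *solution* of $C$ is a map $\sigma:X_C\to\mathbb Z$ that satisfies its guard under $\nu$. The *footprint* of $\sigma$ is the tuple of cells $\mathrm{occ}(C)\sigma$. We denote by $R_C^\infty$ the set of footprints of all solutions, and by $R_C$ the set of footprints of the solutions with values in $P_\nu$.

Let $\pi(a)$ be the least element of $P_\nu$ that is at least $a$, or $\max P_\nu$ if there is none. We apply $\pi$ to cells index by index. Maps on cells are applied to tuples componentwise.

**Lemma 6.** For every clause $C$, we have $\pi(R_C^\infty)=R_C$.

*Proof.* The map $\pi$ is nondecreasing and fixes $P_\nu$. If $v$ is the value of a side of a guard atom and this side is a parameter term, then $\pi$ fixes $v-1$, $v$ and $v+1$. Hence $\pi$ preserves each of the conditions $a<v$, $a=v$ and $a>v$. It therefore maps solutions to solutions, and fixes those with values in $P_\nu$. ∎

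**Definition 7.** An *endomorphism* is a map $h:A\to A$ that preserves the symbol of every cell and satisfies $h(R_C)\subseteq R_C$ for all $C$. We set
$$
\mu_\nu(C)=\min_h|h(R_C)|,\qquad \mu(C)=\max_{\nu\models\varphi}\mu_\nu(C),
$$
where $h$ ranges over the endomorphisms, and $\mu(C)=0$ if $\varphi$ is unsatisfiable. An endomorphism $h$ is *irreducible* if every endomorphism is injective on $h(A)$.

The maximum exists because $\mu_\nu(C)\le|P|^{|X_C|}$. Endomorphisms are closed under composition, so one with an image of least size is irreducible.

**Example 8.** In Example 4, send $f[a]$ to $f[5]$ if $a\le5$, and to $f[8]$ otherwise. This is an endomorphism. No endomorphism identifies $f[5]$ with $f[8]$, because the ranges of $C_1$ and $C_3$ are disjoint. The values of $\mu$ on $C_1,\dots,C_4$ are thus $1,2,1,3$.

The minima in Definition 7 are attained simultaneously for all clauses.

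**Lemma 9.** Let $h$ be irreducible, let $U=h(A)$, and let $K_C$ be the set of tuples of $R_C$ whose cells are all in $U$. There is an endomorphism $e$ with image $U$ that is the identity on $U$. For every $C$, we have $e(R_C)=K_C$ and $|K_C|=\mu_\nu(C)$.

*Proof.* The map $h$ sends $U$ injectively into itself, hence permutes it. Take $e=h^{|U|!}$. It maps $R_C$ into $K_C$ and fixes $K_C$, so $e(R_C)=K_C$. Any endomorphism $g$ is injective on $U$, so $|g(R_C)|\ge|g(K_C)|=|K_C|$. ∎

We call $U$, with the relations $K_C$, the *core* of the skeleton under $\nu$. The particular $h$ that we use is the one computed in the next section.

## 4 Computation of the core

The set $A$ has $n^{O(r)}$ elements, but $R_C$ may be exponentially large even for $r=1$. We show that it never needs to be listed. Minima and maxima of cells with the same symbol, and of tuples of such cells, are taken index by index.

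**Lemma 10.** Each $R_C$ is closed under minimum and maximum. Given values in $P_\nu$ for some variables of $C$, one can decide in time $n^{O(1)}$ whether they extend to a solution with values in $P_\nu$, and if so compute one.

*Proof.* Under $\nu$, a guard consists of variable-free atoms, conditions on a single variable, and atoms $x\le y$. Each of these is preserved by the pointwise minimum and maximum of two solutions.

For the second claim, evaluate the variable-free atoms, and treat the given values as further conditions on single variables. Give each variable the least value in $P_\nu$ that its conditions allow. While some atom $x\le y$ is violated, move $y$ to its next allowed value. The current assignment always lies below every solution sought. Hence there is none if a variable runs out of values. Otherwise a solution is reached after at most $|X_C|\,|P|$ moves. ∎

Let $R_C^{ij}$ be the projection of $R_C$ on its components $i$ and $j$, possibly with $i=j$. The next lemma is the lattice case of the Baker–Pixley theorem [1].

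**Lemma 11.** A symbol-preserving map $h:A\to A$ is an endomorphism if and only if $h(R_C^{ij})\subseteq R_C^{ij}$ for all $C,i,j$.

*Proof.* The condition is clearly necessary. Assume that it holds, and let $\bar b\in h(R_C)$. If $\mathrm{occ}(C)$ is empty, there is nothing to prove. Otherwise, for all $i,j$, choose $\rho^{ij}\in R_C$ agreeing with $\bar b$ on components $i$ and $j$. The tuple $\min_j\rho^{ij}$ lies below $\bar b$ and agrees with it on component $i$. Hence $\bar b=\max_i\min_j\rho^{ij}$, which is in $R_C$ by Lemma 10. ∎

**Lemma 12.** An irreducible endomorphism can be computed in time $n^{O(r)}$.

*Proof.* Compute the relations $R_C^{ij}$ by testing all pairs of cells with Lemma 10. For each $a\in A$, introduce an unknown $H_a$ whose domain $\Delta_a$ is the set of cells of $A$ with the same symbol as $a$. Impose $(H_a,H_b)\in R_C^{ij}$ whenever $(a,b)\in R_C^{ij}$. By Lemma 11, the solutions of this system are the endomorphisms.

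Suppose that some equations $H_a=H_b$, between cells with the same symbol, are added. All constraints are still binary relations closed under minimum, and arc consistency solves such systems [12]. To see this, for each constraint $(H_a,H_b)\in\rho$, restrict $\Delta_a$ and $\Delta_b$ to the projections of $\rho\cap(\Delta_a\times\Delta_b)$, and repeat until nothing changes. No solution is lost. If no domain becomes empty, set $H_a=\min\Delta_a$. This is a solution, since $(\min\Delta_a,\min\Delta_b)$ is the minimum of the nonempty set $\rho\cap(\Delta_a\times\Delta_b)$, and so belongs to $\rho$.

Now examine in turn all pairs $a,b$ of cells with the same symbol, and keep the equation $H_a=H_b$ if the system remains solvable with it. Let $h$ be a solution of the final system. Suppose that $g(h(a))=g(h(b))$ for an endomorphism $g$. Then $g\circ h$ satisfies all the equations that were kept, as well as $H_a=H_b$. This last equation was therefore kept when it was examined, and $h(a)=h(b)$. Thus $h$ is irreducible. The whole computation is polynomial in $n$ and $|A|$. ∎

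We order $U$ in a fixed way, and $K_C$ lexicographically.

**Lemma 13.** In time $n^{O(r)}$, one can compute the first tuple of $K_C$, or the successor of a given tuple, or report that there is none. A solution with values in $P_\nu$ having this footprint is obtained within the same time.

*Proof.* A sequence of cells of $U$ is a prefix of a tuple of $K_C$ if and only if it is a prefix of a tuple of $R_C$. Indeed, $e$ maps the latter tuple into $K_C$ and fixes the prefix. Prefixes can thus be tested by Lemma 10.

The first tuple is built by choosing the least possible cell at each position. For the successor, find the last position at which a larger cell still gives a prefix, take the least such cell, and complete in the same way. Lemma 10 then provides the solution. ∎

The *type* of $\nu$ is the list of truth values of the atoms $p\le q$, for $p,q\in P$. If each element of $P_\nu$ is represented by the first term of $P$ with that value, then the algorithms of this section depend on $\nu$ only through its type.

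## 5 Completeness of instantiations

Let $\Theta$ be an instantiation, and let $\nu'$ be a solution of $\varphi\wedge D$, with restriction $\nu$ to the parameters. Evaluating a substitution of $\Theta_C$ under $\nu'$ gives a map $X_C\to\mathbb Z$. We denote by $Q_C$ the set of footprints of those maps that are solutions of $C$. Thus $Q_C\subseteq R_C^\infty$ and $|Q_C|\le|\Theta_C|$.

We first show that the universal instantiations are exactly those that always contain a copy of the core.

**Theorem 14.** An instantiation is universal if and only if, for every solution $\nu'$ of $\varphi\wedge D$, there is a symbol-preserving map $g$ from $U$ to cells such that $g(K_C)\subseteq Q_C$ for all $C$. Any such map is injective.

*Proof.* Assume the condition, and consider a problem with the given skeleton. Let $I\in\mathcal T$ be a model of $\varphi\wedge D\wedge S\Theta$, and let $g$ be the map associated with the values of its constants. Put $w=g\circ e\circ\pi$. By Lemmas 6 and 9, $w(R_C^\infty)\subseteq Q_C$ for all $C$.

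Let $J$ be obtained from $I$ by interpreting each cell $a$, as a function of the non-index arguments, in the way that $I$ interprets $w(a)$. Then $J\in\mathcal T$ and $J\models\varphi$. Let $\sigma$ be a solution of $C=\Lambda\,\|\,F$. There is a $\theta\in\Theta_C$ such that $I\models\Lambda\theta$ and the footprint of $\theta$ is $w(\mathrm{occ}(C)\sigma)$. Each expression in $\mathrm{occ}(C)$ has the same meaning in $J$ under $\sigma$ as in $I$ under $\theta$. The variables of $X_C$ occur nowhere else in $F$, and $I$ and $J$ agree on all other symbols. Since $I\models F\theta$, we get $J\models F\sigma$. Hence $J\models S$.

Conversely, assume that $\Theta$ is universal, and fix $\nu'$. Take a new sort $\mathtt s$ as the range of all indexed symbols, with no non-index arguments. Give each $C$ the body $q_C(\mathrm{occ}(C))$, where $q_C$ is a new predicate. Let $\mathcal T$ consist of the interpretations in which the parameters have the values $\nu$, the sort $\mathtt s$ is the set of all cells, and $q_C$ is $Q_C$.

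Interpreting each cell as itself, and the constants by $\nu'$, gives a model of $\varphi\wedge D\wedge S\Theta$ in $\mathcal T$. So $S$ has a model in $\mathcal T$. This model assigns to each cell $a$ a cell $g(a)$, and $g(R_C^\infty)\subseteq Q_C$ for all $C$. The map $g$ preserves the symbols of the cells that occur in footprints. Redefining it as the identity on the other cells and restricting it to $U$ gives the required map.

Finally, for any map $g$ as in the statement, $\pi\circ g\circ e$ is an endomorphism. It is injective on $U$, where $e$ is the identity. Hence $g$ is injective. ∎

In particular, a universal instantiation has at least $\mu(C)$ instances of $C$. This does not yet exclude that each individual problem admits a smaller instantiation of its own. The next theorem does.

**Theorem 15.** There is an unsatisfiable problem with the given skeleton such that every instantiation that is complete for it satisfies $|\Theta_C|\ge\mu(C)$ for all $C$.

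*Proof.* We may assume that $\varphi$ is satisfiable. Let $V$ be a finite set of solutions of $\varphi$ that contains, for each $C$, a valuation $\nu$ with $\mu_\nu(C)=\mu(C)$. Take the sort $\mathtt s$ and the bodies $q_C(\mathrm{occ}(C))$ of the previous proof. Let $\mathcal T$ consist of the interpretations such that, for some $\nu\in V$:

1. the parameters have the values $\nu$, and $\mathtt s$ is the set $A$ associated with $\nu$;
2. $q_C\subseteq K_C$ for every $C$, and at least one of these inclusions is strict.

Suppose that $S$ has a model in $\mathcal T$. Its indexed symbols define a map $g:A\to A$ with $g(R_C)\subseteq q_C$ for all $C$. After resetting $g$ to the identity on the cells that occur in no $R_C$, we obtain an endomorphism. For some $C$ it satisfies $|g(R_C)|<|K_C|=\mu_\nu(C)$, a contradiction. So the problem is unsatisfiable.

Now suppose that $|\Theta_{C_0}|<\mu(C_0)$ for some $C_0$. Choose $\nu\in V$ with $\mu_\nu(C_0)=\mu(C_0)$, and extend it to a solution $\nu'$ of $D$. Interpret $\mathtt s$ as $A$, each cell $a$ as $e(\pi(a))$, and each $q_C$ as $e(\pi(Q_C))$. Then $q_C\subseteq K_C$ for all $C$, and
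$$|q_{C_0}|\le|\Theta_{C_0}|<|K_{C_0}|.$$
This interpretation is therefore in $\mathcal T$. It satisfies every instance, because an instance of $C$ either has a false guard or has its footprint in $Q_C$. Thus $\Theta$ is not complete. ∎

The proof uses neither the linearity of the substituted terms nor the form of $D$. The bound holds for any terms whose values are determined by the parameters and auxiliary constants.

## 6 An optimal instantiation scheme

Without parameters, Lemma 13 lists the instances that we need. With parameters, there may be exponentially many types, and the union of their cores may be much larger than each of them. We avoid this union by letting $D$ compute the core.

**Lemma 16.** For every clause $C$ and every $N\ge1$, one can construct in time $n^{O(r)}N$ a quantifier-free linear formula $D_{C,N}$, an atom $\alpha_{C,N}$ and substitutions $\theta_1,\dots,\theta_N$ with the following properties. Every valuation $\nu$ extends to a solution of $D_{C,N}$, and in every such solution:

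1. for $i\le\min(N,|K_C|)$, the value of $\theta_i$ is a solution of $C$ whose footprint is the $i$-th tuple of $K_C$;
2. $\alpha_{C,N}$ holds if and only if $N\le|K_C|$.

*Proof.* A *state* is either a tuple of cells, with indices represented by terms of $P$, or one of two markers, *start* and *end*. Lemmas 12 and 13 give a deterministic algorithm that takes a type and a state, and returns the next state together with a map $X_C\to P$. This map represents a solution whose footprint is the new state. After the last tuple, the algorithm returns *end* forever, with the constant map $0$.

Inputs and outputs have length $n^{O(1)}$, and the running time is $n^{O(r)}$. By the usual simulation of Turing machines by circuits, we can build in time $n^{O(r)}$ a Boolean circuit for this algorithm. We include an output bit stating that the new state is not *end*.

Take $N$ copies of the circuit. The first one reads *start*, and each of the others reads the state produced by its predecessor. Introduce an auxiliary constant for each wire, and a constant $d_{i,x}$ for each $i\le N$ and $x\in X_C$. The formula $D_{C,N}$ states that:

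- each wire has value $0$ or $1$, and each gate is evaluated correctly;
- the input bits for the type are the truth values of the atoms $p\le q$;
- $d_{i,x}\simeq p$ whenever copy $i$ maps $x$ to $p$.

Every valuation has exactly one extension satisfying these conditions. Let $x\theta_i=d_{i,x}$, and let $\alpha_{C,N}$ state that the extra bit of copy $N$ is $1$. ∎

We can now state the main result.

**Theorem 17.** Consider a skeleton of simple clauses, of size $n$, whose indexed symbols have at most $r$ indices. Let $M=\sum_C\mu(C)$.

1. The skeleton has a universal instantiation of size $n^{O(r)}(M+1)$ with exactly $\mu(C)$ instances of each clause $C$.
2. This instantiation can be computed in time $n^{O(r)}(M+1)$ with an oracle for the satisfiability of ground linear integer arithmetic. If there are no parameters, neither the oracle nor auxiliary constants are needed.
3. There is a problem with this skeleton for which no complete instantiation has fewer than $\mu(C)$ instances of any clause $C$.

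*Proof.* Item 3 is Theorem 15.

For each $C$ with $\mu(C)>0$, apply Lemma 16 with $N=\mu(C)$, using disjoint sets of auxiliary constants. Let $\Theta_C=\{\theta_1,\dots,\theta_N\}$, and let $D$ be the conjunction of the formulas $D_{C,N}$. If $\mu(C)=0$, let $\Theta_C=\emptyset$. All the circuits run the same deterministic algorithm of Lemma 12 on the same type, so they refer to the same core.

In every solution of $\varphi\wedge D$ we have $|K_C|\le\mu(C)$, hence $K_C\subseteq Q_C$. Theorem 14, with $g$ the identity, shows that $\Theta$ is universal. It has at most $\mu(C)$ instances of $C$, and exactly that many by Item 3. This proves Item 1.

By Lemma 16, $\mu(C)\ge N$ if and only if $\varphi\wedge D_{C,N}\wedge\alpha_{C,N}$ is satisfiable. Doubling $N$ and then using binary search determines $\mu(C)$. This takes $O(\log(\mu(C)+2))=n^{O(1)}$ queries, each with $N\le2\mu(C)+1$, which gives the time bound. Without parameters, we evaluate $\varphi$ and list $K_C$ directly by Lemma 13. ∎

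Thus, whenever short refutations by instantiation always exist, they can be found without looking at the bodies.

**Corollary 18.** Consider a class of skeletons with $r$ bounded, and a polynomial $p$. Suppose that every unsatisfiable problem whose skeleton is in the class and has size $n$ admits a complete instantiation with at most $p(n)$ instances. Then universal instantiations for the class can be computed in polynomial time, without an oracle.

*Proof.* By Theorem 15, $\mu(C)\le p(n)$. Use the construction above with $N=p(n)+1$ for all clauses. ∎

The oracle and the exponential dependence on $r$ are both justified by hardness results.

**Proposition 19.** The problem of deciding whether $M\ge N$, given a skeleton and a number $N$ in unary, is:

1. NP-hard for skeletons with $r=1$ and a trivial context;
2. PSPACE-hard for skeletons without parameters, if $r$ is unbounded.

*Proof.* (1) Take a loop-free directed graph with arcs numbered $1,\dots,m$, where $m\ge1$, and a parameter $c_u$ for each vertex $u$. If arc $j$ goes from $u$ to $v$, create a clause with guard $c_u+1\le c_v\wedge x\simeq j$ and occurrence $f[x]$. Each of these clauses has $\mu=1$. Add a clause $C$ with an empty guard and occurrence $f[y]$.

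Let $E_\nu$ be the set of arcs whose guard has a solution under $\nu$. Every endomorphism fixes the cells $f[j]$ with $j\in E_\nu$, and all other cells can be sent to one of these if there is one. Hence $\mu_\nu(C)=\max(1,|E_\nu|)$. It follows that $M-m$ is the largest size of an acyclic set of arcs, which is NP-hard to compute [13].

(2) Take a deterministic Turing machine with a binary tape of $s$ squares, where $s$ is given in unary and the head position is part of the state. It starts in state $q_0$ on the all-zero tape. It accepts by reaching a state $q_+$, which has no transitions, on the all-zero tape. Acceptance is PSPACE-complete.

For each state $q$, use a symbol $f_q$ with $s+2$ indices. A transition from $q$ to $q'$ that replaces $b$ by $b'$ on square $j$ gives a clause with an empty guard and the occurrences
$$
f_q[y_0,y_1,x_1,\dots,y_b,\dots,x_s],\qquad f_{q'}[y_0,y_1,x_1,\dots,y_{b'},\dots,x_s],
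$$
where $y_b$ and $y_{b'}$ take the place of $x_j$. Add two more clauses:

- one with guard $y_0\le0$ and occurrence $f_{q_0}[y_0,y_1,y_0,\dots,y_0]$;
- one with guard $1\le y_1$ and occurrence $f_{q_+}[y_0,y_1,y_0,\dots,y_0]$.

Call the cells in the footprints of these two clauses *initial* and *final*, respectively. View the footprints of the transition clauses as undirected edges on $A$. The first two indices $a_0,a_1$ are constant on each connected component. Let $c$ be the number of clauses.

Suppose that a component contains both an initial and a final cell. Then $a_0\le0<a_1$, the cells of the component encode configurations over $\{a_0,a_1\}$, and its edges encode steps. By determinism, the configurations that lead to acceptance are closed under successors and predecessors. So the machine accepts.

If the machine does not accept, we can therefore set all indices to $0$ in the components that contain an initial cell, and to $1$ in the others. This is an endomorphism, and it shows that $M\le2c$.

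If the machine accepts in $T$ steps, let $z_0,\dots,z_T$ be the cells encoding its run with $(a_0,a_1)=(0,1)$. The cell $e(z_0)$ is initial; let $a_0'\le0$ and $a_1'$ be its first two indices. In the footprint of a transition clause, the first cell determines the second. By induction, $e(z_i)$ is thus $z_i$ with $0,1$ replaced by $a_0',a_1'$. Since $e(z_T)$ is final, $a_1'\ge1$. The cells $e(z_i)$ are then pairwise distinct, and $M\ge T$.

The reduction first simulates the machine for $2c$ steps, and outputs a fixed positive instance if it has accepted. Otherwise it outputs the skeleton with $N=2c+1$. ∎

An algorithm that outputs an optimal instantiation in time polynomial in $n+M$ decides whether $M\ge N$: run it for the time allowed when $M=N$, and count the instances if it stops. Hence the oracle cannot be removed from Theorem 17 unless $\mathrm P=\mathrm{NP}$. Likewise, $n^{O(r)}$ cannot be replaced by $n^{O(1)}$ unless $\mathrm{PSPACE}=\mathrm P^{\mathrm{NP}}$.

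**Summary.** The scheme processes a problem as follows.

1. Extract the skeleton and form the set $P$.
2. If there are no parameters, compute the core and take one instance of $C$ for each tuple of $K_C$.
3. Otherwise, determine each $\mu(C)$ with a ground arithmetic solver, and take the $\mu(C)$ instances given by Lemma 16, with their definitions.
4. Pass the result to a procedure for $\mathcal T$. For preconstrained clauses, no integer variable remains, so the second instantiation stage of [6] can be applied under the conditions stated there.

## 7 Applications

**Explicit bounds.** We first compare $\mu(C)$ with the count of [6]. Assume that distinct clauses share no variable. An atom $x\le t$ makes the parameter term $t$ an *upper bound* of $x$, and $t\le x$ makes it a *lower bound*. An atom $x\not\simeq t$ gives the upper bound $t-1$ and the lower bound $t+1$. Let $B$ and $L$ be the sets of all upper and all lower bounds.

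Following [11], write $x\to y$ if $x\le y$ is an atom of a guard, or if $x$ and $y$ occur at the same index position of the same symbol. Let $B_x$ be the set of upper bounds of the variables reachable from $x$. Let $L_x$ be the set of lower bounds of the variables from which $x$ is reachable. Both include the bounds of $x$ itself.

**Proposition 20.** Let $Y$ be the set of variables of $C$ that its guard does not equate to a parameter term. Then
$$
\mu(C)\le\prod_{x\in Y}\bigl(1+\min(|L_x|,|B_x|)\bigr)\le(|B|+1)^{|Y|}.
$$

*Proof.* Fix $\nu$. For $a\in P_\nu$, let $u_x(a)$ be the least element of $\nu(B_x)\cup\{\max P_\nu\}$ that is at least $a$. Since $u_x(a)\ge a$, and $u_x$ never crosses an upper bound of $x$, this map preserves all conditions on $x$ alone. If $x\to y$, then $B_x\supseteq B_y$, so $a\le b$ implies $u_x(a)\le u_y(b)$. Variables at the same index position have the same map. The maps $u_x$ thus define an endomorphism $u$.

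Symmetrically, rounding down to $\nu(L_x)\cup\{\min P_\nu\}$ defines maps $\ell_x$ and an endomorphism $\ell$. The map $u_x\circ\ell_x$ takes at most $1+\min(|L_x|,|B_x|)$ values, and a variable outside $Y$ has the same value in all solutions. This bounds $|u(\ell(R_C))|$ as stated. ∎

**Arrays with integer indices.** The theorem of [6] puts its hypothesis on derived clauses, which lets it cover the axioms of arrays although they are not preconstrained. In that application all writes are ground, and can be removed as in [2]. If $b$ names the result of writing $v$ into $a$ at index $i$, its definition is replaced by the simple clauses
$$
x\simeq i\ \|\ b[x]\simeq v,\qquad\qquad x\not\simeq i\ \|\ b[x]\simeq a[x].
$$
Their upper bounds are $i$ and $i-1$, the two terms that [6] adds for each write. Theorem 17 then applies. It also applies to the array property fragment of [2], after removing writes and existential quantifiers and splitting disjunctive guards. The elements may be integers, since Definition 1 does not restrict the range of an indexed symbol.

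**Three examples.** The following families show different sources of savings.

*Overlapping ranges.* For $i=1,\dots,k$, take a clause with guard $-i\le x\le i$ and occurrence $f[x]$. Add a clause $C$ with an empty guard and occurrences $f[x_1],\dots,f[x_k]$. Sending every cell to $f[0]$ is an endomorphism, so $\mu(C)=1$ and $M=k+1$. The schemes of [2, 6, 7, 9, 11] keep at least all lower bounds or all upper bounds for each variable of $C$. They generate at least $k^k$ instances of it.

*Symbolic indices.* For $i=1,\dots,k$, take a clause with guard $x\simeq c_i$ and occurrence $f[x]$, where the $c_i$ are unconstrained parameters. Let $C$ have the guard $x_1\le\dots\le x_k$ and the occurrences $f[x_1],\dots,f[x_k]$. Every endomorphism fixes the cells $f[\nu(c_i)]$. Rounding up to the next $\nu(c_i)$, or down to the largest one if there is none, is an endomorphism. Hence $\mu(C)=\binom{2k-1}{k}<4^k$, whereas the same schemes again generate at least $k^k$ instances.

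*Several dimensions.* Let $f$ and $f'$ have $r$ indices each. Take $k$ clauses that read the cells $f[i,\dots,i]$, for $i=1,\dots,k$. Let $C$ have an empty guard and the occurrences $f[\bar x],f'[\bar x]$, where $\bar x$ consists of $r$ distinct variables. Replacing every index tuple other than these $k$ by $(1,\dots,1)$ is an endomorphism, and $\mu(C)=k$. By Theorem 14, every universal instantiation must cover the $k$ diagonal tuples. One that chooses a set of terms for each variable and takes their product therefore has at least $k^r$ instances of $C$, however the sets are chosen.

## 8 Discussion

For simple clauses, the number of instances needed in the worst case over a skeleton is given by a core. It can be reached by a scheme that ignores both the bodies and the theory, at a polynomial cost per instance when the number of indices is bounded.

This optimality is relative to the skeleton. A method that analyzes the bodies, as in [3], may do better on particular problems, although not on those of Theorem 15. The scheme has not been implemented, and with symbolic bounds the size of $D$ may outweigh the savings on small inputs. Apart from arrays, we also make no claim about non-simple clause sets that satisfy the hypothesis of [6] only through their derived clauses.

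Two extensions seem worth studying. One is to determine the optimum when some properties of the theory are known; transitivity, for example, makes most instances of a sortedness axiom redundant. The other is to allow stratified nested reads, as in [9], where the values of one array serve as indices of another.
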